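# A low-gain scheme for optimal secondary frequency control that needs no intact communication link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasis, Monshizadeh and Lestas proved that their distributed averaging dynamic output controller (DADOC) locally restores the frequency and attains the optimal power allocation, provided that all messages are correct at all times. We weaken this requirement. An adversary may replace the messages on every link by arbitrary signals, at times unknown to the controllers. We consider lossless networks with constant demand, nonlinear generation dynamics of any order, smooth convex costs with positive curvature, and uncorrupted local measurements. Our modification of DADOC uses the same measurements and messages as the original, and no synchronized clocks. Suppose that the primary loop is stable, that the initial state is near the optimum, and that the integral gain is below a network-dependent threshold. Then the frequency is restored under every attack. The allocation converges to the exact optimum under every attack if and only if the links that are truthful for an infinite total time, in at least one direction, form a connected graph. In particular, all links may be corrupted simultaneously for a fraction of time tending to one. If the attack stops, convergence is exponential. Without attacks, local exponential convergence holds for every integral gain under the decentralized design condition of DADOC.

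## I. Introduction

**Motivation:** Secondary frequency control must return the frequency to its nominal value and divide the demand among generators at least cost. Distributed schemes accomplish the second task by exchanging marginal costs. For the DADOC scheme, [1, Theorem 1] establishes local convergence with linear generation dynamics of any order and quadratic costs, under one linear matrix inequality (LMI) per generator.

This guarantee depends on the correctness of every message. A constant error $b$ in one message, received with weight $\alpha$, moves the steady state frequency to $\alpha b/\sum_j k_{f,j}$, where the $k_{f,j}$ are the frequency gains. We ask how little correct communication suffices for exact optimality when the controllers cannot tell which messages are correct.

**Literature survey:** Distributed averaging integral control [2] has been extended to turbine governor dynamics in [1], [3]. Simpson-Porco [4] proves low-gain stability for nonlinear power system models, strongly convex costs, and directed graphs with a globally reachable node. Interruptions, delays and changing topologies are treated in [5], [6], [7], and in [8] a power line substitutes for a failed communication link. In these works the messages that arrive are genuine.

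Agents that add a bias to the averaging controller are studied in [9]. Arbitrary false messages are the subject of resilient consensus. There, tolerating $k$ Byzantine agents requires connectivity $2k+1$ [10], and local filtering rules require stronger graph properties [11]. Resilient microgrid control is considered, for example, in [12]. For resource allocation, the robust aggregation methods of [13] reach a neighborhood of the optimum. Yemini et al. [14] go beyond the connectivity bounds by using physical observations of the trustworthiness of senders. Finally, leaky integrators [15] equalize marginal costs without messages, but leave a frequency error.

**Main contributions:** We add three elements to DADOC: an integrator time constant that grows with $\int\omega_j^2\,dt$, a budget for the influence of messages, and a small power pulse that a generator emits when its budget is exhausted. For a stable primary loop, a sufficiently low integral gain, and initial states near the optimum, we prove the following.

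1. The frequency is restored whatever the messages are.
2. Exact optimality under all attacks holds if and only if the links with infinite total truthful time form a connected graph. No link has to remain truthful, and one direction per link suffices.
3. After an attack ends, the pulses stop and convergence is exponential.

Under the hypotheses of [1, Theorem 1], and with no gain restriction, the scheme has the same linearization as DADOC and converges locally exponentially. We also show that a controller which uses local generator measurements and can come to rest needs some truthful communication across every cut.

Several ingredients are borrowed. The nominal controller and its energy function are those of [1]. Dividing an accumulated signal by a growing weight is the idea of dual averaging [16]. Gains driven by accumulated errors appear in [17], [18]. The equalizing effect of a common leak is shown in [15], the separation of time scales is in the spirit of [4], and physical probing is used for attack detection in [19]. Here probing serves a different purpose: it makes all time constants diverge together, which erases the effect of false messages without identifying them.

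**Paper structure:** Section II fixes notation and Section III describes the model. Section IV introduces the controller, and Section V states the main result. Section VI contains comparisons, examples and limitations, and Section VII concludes. Proofs are collected in the appendix.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm or the cardinality of a finite set, $\mathbf 1$ for a vector of ones, and $\operatorname{sat}(s)=\max\{-1,\min\{s,1\}\}$. A matrix is Hurwitz when its eigenvalues have negative real parts. Differential equations with measurable inputs are understood in the sense of Carathéodory, and relations involving time derivatives hold almost everywhere.

## III. Problem Formulation

### A. Network model

We use the network model of [1]. The buses and lines form a connected graph $(N,E)$. The set $N$ consists of generator buses $G$, with $n=|G|\ge2$, and load buses $L$. The angles $\theta_j$ and frequency deviations $\omega_j$ satisfy

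$$\dot\theta_j=\omega_j,\qquad j\in N,\tag{1a}$$

$$M_j\dot\omega_j=p^M_j-p^L_j-\Lambda_j\omega_j-\sum_iB_{ij}\sin(\theta_j-\theta_i),\qquad j\in G,\tag{1b}$$

$$0=-p^L_j-\Lambda_j\omega_j-\sum_iB_{ij}\sin(\theta_j-\theta_i),\qquad j\in L.\tag{1c}$$

The inertias $M_j$ and dampings $\Lambda_j$ are positive. The coefficient $B_{ij}=B_{ji}$ is positive on lines and zero otherwise. The demand $p^L$ is constant and is not measured. Since only angle differences matter, we work with the vector $\phi$ of angles minus their mean.

### B. Generation dynamics

The mechanical power is produced by

$$\dot x_j=f_j(x_j,u_j),\qquad p^M_j=h_j(x_j,u_j),\qquad j\in G,\tag{2}$$

where $u_j$ is scalar, $x_j$ has any finite dimension, and $f_j,h_j$ are continuously differentiable. In [1] these maps are linear.

### C. Optimal generation regulation

For convex, twice continuously differentiable costs $J_j$, the optimal generation regulation (OGR) problem is

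$$\min_{p^M}\ \sum_{j\in G}J_j(p^M_j)\quad\text{subject to}\quad\sum_{j\in G}p^M_j=\sum_{j\in N}p^L_j.\tag{3}$$

**Assumption 1.** Problem (3) has a solution $p^{M,*}$ with $J_j''(p^{M,*}_j)>0$ for all $j$. It is realized by a steady state $(\theta^*,x^*,u^*)$ of (1), (2) with $\omega=0$ and $|\theta_i^*-\theta_j^*|<\pi/2$ on every line. The linearization $(A_j,B_j,C_j,D_j)$ of (2) at this point has $A_j$ Hurwitz and $D_j-C_jA_j^{-1}B_j>0$.

The marginal costs $J_j'(p_j^{M,*})$ then share a value $\lambda^*$. Near $u_j^*$, system (2) has an increasing static input-output map $K_j$, so

$$U_j=(J_j'\circ K_j)^{-1}$$

is defined near $\lambda^*$ and has a positive derivative. For linear generators and quadratic costs, $U_j$ is multiplication by the gain $k_{c,j}$ prescribed in [1, Proposition 1].

### D. Communication and attack model

The generators are joined by a connected undirected communication graph $(G,\tilde E)$ with weights $\alpha_{ij}=\alpha_{ji}>0$ and Laplacian $\mathcal L$. We write $i\sim j$ for neighbors in this graph. Each link consists of two *channels*. On channel $i\to j$, bus $i$ sends its power command $\lambda_i$ (denoted $p^c_i$ in [1]) and bus $j$ receives $m_{ij}$.

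**Definition 1.** A *schedule* assigns to each channel a measurable set $\mathcal T_{ij}\subseteq[0,\infty)$ of *truthful* times, at which $m_{ij}=\lambda_i$. An *attack* is any measurable choice of the values $m_{ij}(t)$ at the remaining times. A link is *recurrent* if $\mathcal T_{ij}$ or $\mathcal T_{ji}$ has infinite Lebesgue measure.

False values need not be bounded, and they may be chosen with full knowledge of the system and its state. Local measurements are correct, and every generator executes its controller.

### E. Problem statement

We seek inputs $u_j$, computed from $\omega_j$, $p_j^M$ and the received messages, without knowledge of the schedule, such that:

(i) the guarantee of [1] is retained when there is no attack;

(ii) the frequency is restored under every attack;

(iii) problem (3) is solved asymptotically with as little truthful communication as possible;

(iv) convergence is exponential once an attack has ended.

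## IV. Distributed averaging dynamic output controller with probing

Let $\sigma_{ij}=\operatorname{sat}(m_{ij}-\lambda_j)$. For gains $k_{f,j}>0$ and $k_{d,j}\ge0$, the controller at bus $j\in G$ is

$$k_{f,j}\frac{d}{dt}(g_j\lambda_j)=p^M_j-K_j(u_j)-k_{f,j}\omega_j+\chi_j\sum_{i\sim j}\alpha_{ij}\sigma_{ij},\tag{4a}$$

$$\dot g_j=\omega_j^2,\qquad\dot I_j=\chi_j\sum_{i\sim j}|\sigma_{ij}|,\tag{4b}$$

$$u_j=U_j(\lambda_j+d_j)-k_{d,j}\omega_j,\tag{4c}$$

with $g_j(0)>0$ and $I_j(0)=0$. The signals $\chi_j$ and $d_j$ depend on the mode of the bus.

- **Listening.** Here $\chi_j=1$ and $d_j=0$. Every bus starts in this mode.
- **Probing.** As soon as a listening bus has $I_j\ge g_j^{11/12}$, say at time $t_0$, it sets $\Gamma=\max\{1,g_j(t_0)\}$ and runs a *cycle* of duration $\Gamma^{5/6}$, after which it returns to listening. During the cycle, $\chi_j=0$ and

$$d_j(t)=\Gamma^{-1/12}\max\bigl\{0,\ 1-|2(t-t_0)\Gamma^{-3/4}-1|\bigr\}.\tag{5}$$

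A cycle thus consists of a nonnegative triangular pulse of height $\Gamma^{-1/12}$ and width $\Gamma^{3/4}$, followed by a pause. Cycles last at least one time unit, so switching times do not accumulate. By construction,

$$I_j(t)\le g_j(t)^{11/12}\quad\text{for all }t.\tag{6}$$

If we freeze $g_j$, remove the saturation and keep all buses listening, then (4) becomes DADOC with $\gamma_j=k_{f,j}g_j$.

**Remark 1.** The mechanism is as follows. A bus that keeps seeing discrepancies keeps probing. Pulses from different buses cannot cancel or add up to a constant, because they have one sign and are separated by long pauses. They therefore show up in the frequency, and all the $g_j$ diverge with ratios tending to one. By (6), messages contribute only $O(g_j^{11/12})$ to $g_j\lambda_j$, so their contribution to $\lambda_j$ vanishes.

### A. Equilibrium analysis

Let $\xi=(\phi,\omega_G,x)$, where $\omega_G$ collects the generator frequencies, and let $\mu=\lambda+d$. After solving (1c) for the load frequencies, equations (1), (2), (4c) take the form

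$$\dot\xi=\Phi(\xi,\mu).\tag{7}$$

We put $z=(\xi,\lambda)$, and write $z^*=(\xi^*,\lambda^*\mathbf 1)$ for the point given by Assumption 1. With truthful messages and all buses listening, $z^*$ is an equilibrium at which $g_j$ and $I_j$ are constant.

### B. Optimality analysis

**Proposition 1.** Let Assumption 1 hold. At a steady state of (7) near $z^*$ with $d=0$ and $\omega=0$, the vector $p^M$ solves (3) if and only if all $\lambda_j$ are equal.

## V. Stability analysis

### A. Controller design conditions

Put $k_{c,j}=U_j'(\lambda^*)$ and $K_j'=K_j'(u_j^*)$. The following is the LMI of [1], written as a quadratic inequality and applied to the linearization of (2).

**Design condition 1.** For each $j\in G$ there exist $P_j=P_j^T>0$ and $\hat\Lambda_j<\Lambda_j$ such that

$$x^TP_j(A_jx+B_ju)+\omega p+\lambda(p-K_j'u-k_{f,j}\omega)\le\hat\Lambda_j\omega^2\tag{8}$$

for all $(x,\lambda,\omega)$, where $u=k_{c,j}\lambda-k_{d,j}\omega$ and $p=C_jx+D_ju$.

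Our results on attacks need only stability of the primary loop.

**Assumption 2.** The matrix $D_\xi\Phi(\xi^*,\lambda^*\mathbf 1)$ is Hurwitz.

**Lemma 1.** Let Assumption 1 and Design condition 1 hold. Then Assumption 2 holds, and the linearization at $z^*$ of the DADOC closed loop is Hurwitz for all $\gamma_j>0$.

### B. Main result

**Theorem 1.** Consider (1), (2), (4), (5) under Assumption 1.

**(a)** Let Design condition 1 hold and let all channels be truthful at all times. For any values $g_j(0)>0$, there is a neighborhood of $z^*$ from which no bus ever probes and $z(t)\to z^*$ exponentially.

Suppose now only that Assumptions 1 and 2 hold. Then there exist a neighborhood $Z$ of $z^*$ and constants $g^*,C$, independent of the schedule and the attack, such that the following statements hold whenever all $g_j(0)$ equal a value $g_0\ge g^*$.

**(b)** For every schedule, every attack and every $z(0)\in Z$, the solution exists for all time, $z(t)$ converges, $\omega(t)\to0$, and

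$$\sup_{t\ge0}|z(t)-z^*|\le C\bigl(|z(0)-z^*|+g_0^{-1/12}\bigr).\tag{9}$$

**(c)** Fix a schedule. If its recurrent links form a connected graph on $G$, then $z(t)\to z^*$ for every attack and every $z(0)\in Z$, so $p^M(t)$ converges to the solution of (3). Otherwise, there is an attack under which the solution with $z(0)=z^*$ converges to a non-optimal allocation.

**(d)** If $z(0)\in Z$ and all channels are truthful after some finite time, then only finitely many cycles occur, the $g_j$ remain bounded, and $z(t)\to z^*$ exponentially. The constants in this last estimate may depend on the attack.

**Remark 2.** Part (a) gives the conclusion of [1, Theorem 1] under its hypotheses, with an exponential rate. Design condition 1 does not involve $\gamma_j$. By Lemma 1, every design admitted in [1] therefore acquires properties (b)–(d) once it is modified as in (4), (5) and $g_0$ is taken large.

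The necessity statement in (c) concerns our controller. The following weaker statement applies to a general class of controllers.

**Proposition 2.** Let Assumption 1 hold. Consider any distributed controller, designed without knowledge of the demand, whose unit at bus $j$ uses only time, the signals $\omega_j,x_j,p^M_j$, and received messages. Suppose that it can rest: for every demand near $p^L$, the truthful closed loop has a solution on which the plant stays at the corresponding nearby optimal steady state.

If $G$ is split into two nonempty sets and no channel between them is ever truthful, then under suitable attacks the closed loop has solutions on which the plant rests at non-optimal steady states. These can be arbitrarily close to the optimal one.

## VI. Discussion

### A. Comparison with existing literature

| Result | Messages | Communication requirement | Integral gain | Limit |
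|---|---|---|---|---|
| [1] | Truthful | Fixed, undirected, connected | Any, under LMIs | Optimal |
| [4] | Truthful | Fixed, globally reachable node | Low | Optimal |
| [13] | Byzantine agents | Connected honest agents, robust aggregation | No network dynamics | Near optimal |
| [15] | None | None | Leaky | Frequency error |
| Theorem 1(c) | Arbitrary outside truthful times | Recurrent links connected | Low | Optimal |

There is no conflict with the connectivity bounds of [10], [11]. Those concern faulty agents that interact only through messages. Here it is the messages that are faulty, and the generators also share a physical frequency. Unlike [14], we use no information about which senders can be trusted.

### B. Applications of main results

*Rarely truthful links.* Arrange the generators along a communication path. Let channel $j\to j+1$ be truthful only on the intervals $[2^k+j,\ 2^k+j+1/k]$ for integers $k\ge n$, and let the reverse channels never be truthful. At most one channel is truthful at any instant, and the fraction of such instants tends to zero. Since $\sum_k1/k=\infty$, every link is recurrent and Theorem 1(c) gives exact optimality.

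*Directed graphs.* A missing or interrupted channel corresponds to the attack $m_{ij}=\lambda_j$. Theorem 1(c) therefore covers every weakly connected directed graph. An example is $1\to2\leftarrow3$, where buses 1 and 3 receive nothing. This graph does not satisfy the hypothesis of [4].

*Generation models.* For $k_d=0$, the linearization of (7) is a cascade of the stable generators and the damped swing network. Hence Assumption 2 holds for all generators satisfying Assumption 1 when the droop gains are small, whether or not (8) is feasible.

### C. Limitations

As in [1], the results are local and concern constant demand. Part (a) uses only decentralized conditions, but the threshold $g^*$ in (b)–(d) depends on the network, as does the gain threshold in [4]. We have not optimized the exponents, and the value of $g^*$ obtained from the proof is very conservative. The variables $g_j$ never decrease, so a long attack leaves the integral action slower. No numerical study is included.

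## VII. Conclusion

We have extended the local convergence theorem for DADOC to networks in which every communication link may be corrupted. With a stable primary loop and a low integral gain, the modified scheme restores the frequency under all message attacks. It guarantees optimality exactly when the recurrent links connect the generators, and it converges exponentially after an attack ends. Whether the same guarantees can be obtained with a network-independent gain is left open.

## Appendix

*Proof of Proposition 1:* At such a steady state $p_j^M=K_j(U_j(\lambda_j))$, so $J_j'(p_j^M)=\lambda_j$. Summing (1b) and (1c) shows that $p^M$ is feasible for (3). By convexity, a feasible point is optimal exactly when its marginal costs are equal. ∎

*Proof of Lemma 1:* In this proof, variables denote deviations in the linearized DADOC loop. We use the quadratic part of the energy function of [1],

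$$V=\tfrac12\sum_{(i,j)\in E}B_{ij}\cos(\theta_i^*-\theta_j^*)(\phi_i-\phi_j)^2+\tfrac12\sum_{j\in G}\bigl(M_j\omega_j^2+x_j^TP_jx_j+\gamma_j\lambda_j^2\bigr).$$

It is positive definite. The line terms cancel in its derivative, and (8) gives

$$\dot V\le-\sum_{j\in G}(\Lambda_j-\hat\Lambda_j)\omega_j^2-\sum_{j\in L}\Lambda_j\omega_j^2-\lambda^T\mathcal L\lambda.$$

It remains to exclude nonzero periodic or constant solutions. On such a solution $V$ is constant, so $\omega\equiv0$ and $\lambda=a(t)\mathbf 1$. Summing the bus equations gives $\sum_jp_j^M=0$. Summing the controller equations then gives

$$\Bigl(\sum_j\gamma_j\Bigr)\dot a=-\Bigl(\sum_jK_j'k_{c,j}\Bigr)a,$$

so $a\equiv0$. Thus $u\equiv0$, and $x\equiv0$ because each $A_j$ is Hurwitz. The bus equations now force $\phi=0$.

The same argument, with $\lambda\equiv0$ and the controller equations omitted, proves Assumption 2. ∎

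*Proof of Theorem 1(a):* While all buses listen and no message saturates, $\dot z$ is a continuously differentiable function of $z$ and $(g_j)$ that vanishes at $z=z^*$. The term $\dot g_j\lambda_j=\omega_j^2\lambda_j$ is of second order. At the initial values of the $g_j$, the Jacobian in $z$ is therefore that of DADOC with $\gamma_j=k_{f,j}g_j(0)$. It is Hurwitz by Lemma 1.

A quadratic Lyapunov function for this matrix gives

$$|z(t)-z^*|\le C\exp(-ct)\,|z(0)-z^*|$$

with $c,C>0$, as long as no bus probes and $z-z^*$ and $g_j-g_j(0)$ remain small. On that interval, (4b) yields

$$g_j-g_j(0)\le C|z(0)-z^*|^2,\qquad I_j\le C|z(0)-z^*|.$$

For a small initial error, none of these conditions can fail, and the estimate holds for all time. ∎

*Proof of Theorem 1(b):* From now on, $c$, $C$ and the constants in $O(\cdot)$ are positive and may change from line to line. They do not depend on $g_0$, time, the initial state, the schedule or the attack. We increase $g^*\ge1$ finitely many times. Put

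$$g=\frac1n\sum_{j\in G}g_j,\qquad F_j=\frac{\chi_j}{k_{f,j}}\sum_{i\sim j}\alpha_{ij}\sigma_{ij},\qquad\epsilon_0=|z(0)-z^*|.$$

Integrals without limits are time integrals over $[0,t]$. Outside an integral, $g$ means $g(t)$.

**Step 1: Differential inequalities.** By Assumption 2 and the implicit function theorem, (7) has a continuously differentiable branch of equilibria $\bar\xi(\mu)$ near $\mu=\lambda^*\mathbf 1$. At $\bar\xi(\mu)$ all frequencies equal one number $\Omega(\mu)$, and

$$\sum_{j\in G}K_j\bigl(U_j(\mu_j)-k_{d,j}\Omega\bigr)=\sum_{j\in N}(p_j^L+\Lambda_j\Omega).$$

We have $\Omega(\lambda^*\mathbf 1)=0$, and differentiation shows that all partial derivatives $\partial_j\Omega$ are positive there.

Let $S>0$ solve the Lyapunov equation for the matrix in Assumption 2, and set $\nu=(\Phi^TS\Phi)^{1/2}$. Along solutions,

$$\frac d{dt}\Phi=(D_\xi\Phi)\Phi+(D_\mu\Phi)\dot\mu.$$

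We can therefore fix $r_0>0$ such that, whenever $|z-z^*|\le r_0$ and $|d|\le r_0$,

$$c|\xi-\bar\xi(\mu)|\le\nu\le C|\xi-\bar\xi(\mu)|,\qquad\dot\nu\le-c\nu+C|\dot\mu|,\qquad c\le\partial_j\Omega\le C.\tag{A.1}$$

We also take $r_0$ so small that $|\omega_j|\le1$, $|\omega_j\lambda_j|\le\frac12$ and $|\lambda_i-\lambda_j|\le1$ in this region. By (5), $|d|\le r_0$ holds at all times if $g^*$ is large.

Let $[0,t^*)$ be the maximal interval on which

$$|z-z^*|<r_0\quad\text{and}\quad g/2<g_j<2g\ \text{ for all }j.$$

We work on this interval until Step 6, where we show that $t^*=\infty$.

Write $w=\Omega(\mu)$ and $e=\Omega(\lambda)$. Since every $d_j\ge0$,

$$c\sum_jd_j\le w-e\le C\sum_jd_j.$$

Both $\omega_j-w$ and $p_j^M-K_j(u_j)$ vanish at $\xi=\bar\xi(\mu)$, so they are $O(\nu)$. Thus

$$\omega_j=w+O(\nu),\qquad g_j\dot\lambda_j=F_j-\omega_j-\omega_j^2\lambda_j+O(\nu).\tag{A.2}$$

In particular $|\dot\lambda|\le C(|F|+|w|+\nu)/g$. Substituting this in (A.1) and absorbing the term $C\nu/g$ gives

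$$\dot\nu\le-c\nu+C\frac{|F|+|w|}{g}+C|\dot d|.\tag{A.3}$$

Moreover, $\dot e=-aw+O((|F|+\nu)/g)$, where

$$a=\sum_j\frac{\partial_j\Omega(\lambda)(1+\omega_j\lambda_j)}{g_j}\in[c/g,\ C/g].$$

Consequently

$$\frac d{dt}|e|\le\frac{-c|e|+C(|d|+\nu+|F|)}{g}.\tag{A.4}$$

Finally, $|F_j|\le C\dot I_j\le C$, and (6) gives $g_j\ge\max\{g_0,I_j^{12/11}\}$. Hence

$$\int|F|\le Cg^{11/12},\qquad\int\frac{|F|}g\le C\int_0^\infty\frac{ds}{\max\{g_0,s^{12/11}\}}\le Cg_0^{-1/12}.\tag{A.5}$$

**Step 2: Every cycle increases the time constant.** Since $0\le\dot g_j\le1$, during a cycle of bus $j$ with parameter $\Gamma$ we have $\Gamma\le g_j\le2\Gamma$, and so $\Gamma/2\le g\le4\Gamma$. Therefore $|\dot d|\le Cg^{-5/6}$, and (A.3) gives $\dot\nu\le-c\nu+Cg^{-5/6}$. Using $g(t)\le g(s)(1+t-s)$ for $s\le t$ in the variation of constants formula, and (5) for $d$, we obtain

$$\nu(t)\le C\epsilon_0\exp(-ct)+Cg^{-5/6},\qquad|d|\le Cg^{-1/12}.\tag{A.6}$$

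Consider a cycle of bus $j$ with parameter $\Gamma$ that starts at $t_0$ and is completed before $t^*$. As $\dot I_j\le n$, we have $t_0\ge\Gamma^{11/12}/n$. Hence $\nu\le C\Gamma^{-5/6}$ throughout the cycle. Also $|\dot e|\le C/g$, so $e$ varies by at most $C\Gamma^{-1/6}$ during the cycle. Thus, during the cycle,

$$\omega_j=e(t_0)+(w-e)+O(\Gamma^{-1/6}).\tag{A.7}$$

The cycle contains two sets of times, each of measure at least $\Gamma^{3/4}/2$, with the following properties.

- On the first set, $w-e\ge2c_1\Gamma^{-1/12}$ for a fixed $c_1>0$. The middle half of the pulse of bus $j$ is such a set, since all other pulses are nonnegative.
- On the second set, $w-e=0$. Indeed, any overlapping cycle has its parameter in $[\Gamma/8,8\Gamma]$, so each bus has at most ten overlapping cycles. All their pulses together occupy time at most $C\Gamma^{3/4}$, whereas our cycle lasts $\Gamma^{5/6}$ and $\Gamma\ge g^*$ is large.

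If $e(t_0)\ge-c_1\Gamma^{-1/12}$, use the first set in (A.7). Otherwise use the second. In both cases $|\omega_j|\ge\frac12c_1\Gamma^{-1/12}$ on the chosen set. The cycle therefore increases $g_j$ by at least $c_2\Gamma^{7/12}$, for a fixed $c_2\in(0,1]$.

Let $\Gamma_1,\Gamma_2,\dots$ be the parameters of the cycles that one bus has started by time $t$. The intervals $[\Gamma_k,\Gamma_k+c_2\Gamma_k^{7/12}]$ have disjoint interiors and lie in $[g_0,4g]$. For each fixed $r\ge0$, it follows that

$$\sum_k\Gamma_k^{-r}\le C\int_{g_0}^{4g}s^{-r-7/12}\,ds.$$

Let $\beta(t)$ equal one if some bus is probing and zero otherwise. The contributions of one cycle to the four integrals below are at most $C\Gamma^{-r}$, with $r=\frac{11}{12},\frac1{12},\frac13,\frac16$ respectively. Summing over cycles and buses gives

$$\int|\dot d|^2\le C,\quad\int|\dot d|\le Cg^{1/3},\quad\int\frac{|d|+|\dot d|}g\le Cg^{1/12},\quad\int\frac\beta g\le Cg^{1/4}.\tag{A.8}$$

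**Step 3: The time constants stay close to each other.** By (A.2), inequality (A.3) remains valid with $|\omega_G|$ in place of $|w|$. Each forcing term in it then has bounded $L^2$ norm. For $|F|/g$ this follows from (A.5) and boundedness of $F$. For $\dot d$ it follows from (A.8). For the frequency term,

$$\int\frac{|\omega_G|^2}{g^2}=n\int\frac{\dot g}{g^2}\le\frac n{g_0}.$$

Hence $\int\nu^2\le C$. Since $g_i(0)=g_j(0)$ and $\omega_i-\omega_j=O(\nu)$, the Cauchy–Schwarz inequality gives

$$|g_i-g_j|\le\Bigl(\int(\omega_i-\omega_j)^2\Bigr)^{1/2}\Bigl(\int(\omega_i+\omega_j)^2\Bigr)^{1/2}\le Cg^{1/2}.\tag{A.9}$$

**Step 4: Integral estimates.** Define

$$H(t)=\int\frac{|F|+|d|+|\dot d|}{g}.$$

By (A.5) and (A.8), $H\le Cg^{1/12}$.

Consider $W=|e|+k\nu/g$. Choose first $k$ and then $g^*$ large. Since $g$ is nondecreasing and $|w|\le|e|+C|d|$, inequalities (A.3) and (A.4) give

$$\dot W\le-c\,\frac{|e|+\nu}{g}+C\dot H.$$

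Integration yields

$$\int\frac{|w|+\nu}g\le C(\epsilon_0+H).\tag{A.10}$$

Integrating (A.3) now gives $\int\nu\le C(\epsilon_0+H)+C\int|\dot d|$. For $\psi=\nu+g^{-1/2}|w|$, we conclude that

$$\int\psi\le Cg^{1/2}(\epsilon_0+H)+C\int|\dot d|\le Cg^{7/12}.\tag{A.11}$$

**Step 5: Disagreement of the commands.** Put $y=g\lambda$. By (A.9), $g/g_j=1+O(g^{-1/2})$. By (A.2) and boundedness of the frequencies, $\omega_j^2=\dot g+O(\nu)$. In $\dot y_j=g\dot\lambda_j+\dot g\lambda_j$, the terms $\dot g\lambda_j$ and $-(g/g_j)\omega_j^2\lambda_j$ therefore cancel up to $O(\psi)$. This leaves

$$\dot y_j=\frac g{g_j}F_j-w+O(\psi).\tag{A.12}$$

The term $w$ is the same at every bus. Subtract two of these equations and use (A.5) and (A.11). For $\delta=\max_{i,j}|\lambda_i-\lambda_j|$, this gives

$$\delta(t)\le\frac{g_0}g\,\delta(0)+Cg^{-1/12}.\tag{A.13}$$

**Step 6: The solution remains in the region.** For $s\le t$, inequality (A.4) implies

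$$|e(t)|\le|e(s)|\exp\Bigl(-c\int_s^t\frac1g\Bigr)+C\sup_{[s,t]}(|d|+\nu)+C\int_s^t\frac{|F|}g.\tag{A.14}$$

By the mean value theorem, $e$ is a linear combination of the differences $\lambda_j-\lambda^*$ with coefficients in $[c,C]$. Hence $|\lambda-\lambda^*\mathbf 1|\le C(|e|+\delta)$, and (A.1) gives

$$|z-z^*|\le C(|e|+\delta+\nu+|d|).\tag{A.15}$$

Combining (A.5), (A.6), (A.13), (A.14) with $s=0$, and (A.15) proves (9) on $[0,t^*)$.

Choose $Z$ small and $g^*$ large, so that the right side of (9) is below $r_0/2$ and (A.9) implies $|g_j/g-1|\le\frac14$. Neither condition defining $t^*$ can then fail. The variables $g_j,I_j$ grow at most linearly, so $t^*=\infty$.

**Step 7: Convergence.** There are two cases.

*Infinitely many cycles occur.* By Step 2, $g\to\infty$. Then $d,\nu,\delta\to0$ by (A.6) and (A.13). Since $g\le g_0+t$, we have $\int_0^\infty1/g=\infty$. Let $t\to\infty$ and then $s\to\infty$ in (A.14), and use (A.5). This shows that $e\to0$. By (A.15), $z\to z^*$, and hence $\omega\to0$.

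*Finitely many cycles occur.* Then $H(\infty)<\infty$ by (A.5). Since $\dot g\le C(|w|+\nu)$, estimate (A.10) shows that $\log g$ is bounded. By (A.5) and (A.10), the functions $|F|$, $|w|$ and $\nu$ are integrable on $[0,\infty)$. So are $|\dot\lambda|$ and $|\dot\xi|$, and therefore $z$ converges. The functions $w$ and $\nu$ then converge, and their limits are zero because they are integrable. The limit of $z$ is thus a steady state with $\omega=0$. ∎

*Proof of Theorem 1(c):* **Sufficiency.** By Step 7, only the case of finitely many cycles remains. In that case all buses listen after some time $t_1$, and each $I_j$ is bounded by (6). Hence, for every channel,

$$\int_{\mathcal T_{ij}\cap[t_1,\infty)}|\lambda_i-\lambda_j|\,dt<\infty.$$

Since $\lambda$ converges, its limits agree at the two ends of every recurrent link. Connectivity gives $\delta\to0$, and (A.15) gives $z\to z^*$.

**Necessity.** Let $G_1,G_2,\dots$ be the components of the graph of recurrent links, and suppose there are at least two. Call a channel *crossing* if it joins different components. Every crossing channel has finite truthful time. Choose $T$ such that their truthful times after $T$ have total measure at most $g_0^{-1/2}$.

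Start at $z^*$ and use the following attack.

- Deliver true values on all channels until $T$, and on non-crossing channels at all times.
- After $T$, deliver $m_{ij}=\lambda_j$ on crossing channels whenever the schedule allows it, with one exception.
- On one crossing channel $i_0\to j_0$ with $j_0\in G_1$, deliver $\lambda_{j_0}+1$ on a bounded set of such times of measure one.

The channel $i_0\to j_0$ exists because $(G,\tilde E)$ is connected. Let $\sigma^\times$ be the sum of $|\sigma_{ij}|$ over crossing channels. Then $\int\sigma^\times\le2$.

Put $I=\sum_jI_j$ and consider the interval before the first cycle. There $\epsilon_0=0$ and $d=0$. By (A.5) and (A.10), $\log(g/g_0)\le CH\le C$. Also $H\le CI/g_0$. The first inequality in (A.11) then gives

$$\int\psi\le Cg_0^{-1/2}I.\tag{A.16}$$

Let $\mathcal L_0$ be the Laplacian of the non-crossing links and let $Y_0=(y^T\mathcal L_0y)^{1/2}$. These links contribute $-(\mathcal L_0y)_j/(k_{f,j}g_j)$ to (A.12). Since $\mathcal L_0\mathbf 1=0$ and $cY_0\le|\mathcal L_0y|\le CY_0$, we get

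$$\dot Y_0\le-cY_0/g+C(\psi+\sigma^\times),\qquad\dot I\le CY_0/g+\sigma^\times.$$

Integrating, with $Y_0(0)=0$, and using (A.16) gives $I\le C+Cg_0^{-1/2}I$. For large $g^*$ we obtain $I\le C<g_0^{11/12}$, so no cycle ever starts. The constants are uniform over schedules because $G$ has finitely many partitions.

For $k=1,2$, put

$$\kappa_k=\sum_{j\in G_k}k_{f,j},\qquad\bar y_k=\kappa_k^{-1}\sum_{j\in G_k}k_{f,j}y_j.$$

In (A.12), replace $g/g_j$ by one, at the cost of an error $O(g^{-1/2}|F|)$. The contributions of non-crossing links to $\dot{\bar y}_k$ then cancel in pairs, and $w$ cancels in $\dot{\bar y}_1-\dot{\bar y}_2$. For all large $t$,

$$\bar y_1-\bar y_2=\frac{\alpha_{i_0j_0}}{\kappa_1}+O(g_0^{-1/2})\ge c.$$

Since $g$ is bounded, the limits of the $\lambda_j$ are not all equal. By Proposition 1 the limiting allocation is not optimal. ∎

*Proof of Theorem 1(d):* Suppose all channels are truthful for $t\ge T$, and put $Y=(y^T\mathcal Ly)^{1/2}$. Truthful messages do not saturate in the region of Step 1. Hence (A.12) gives, for $t\ge T$,

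$$\frac12\frac d{dt}Y^2=-\sum_j\frac{\chi_j(\mathcal Ly)_j^2}{k_{f,j}g_j}+O(Y\psi).$$

It follows that

$$\dot Y\le-c(1-\beta)\frac Yg+C\psi.\tag{A.17}$$

Let $C'$ denote constants that may depend on the solution up to time $T$. By (A.11) and (A.17),

$$Y(t)+c\int_T^t(1-\beta)\frac Yg\le C'g^{7/12}.$$

This bound on $Y$ and the last estimate in (A.8) give

$$\int_T^t\beta\,\frac Yg\le C'g^{7/12+1/4}=C'g^{5/6}.$$

Since $\dot I_j\le CY/g$ for $t\ge T$, we conclude that $I_j\le C'g^{5/6}$.

If infinitely many cycles occurred, then $g\to\infty$, while at the start of each cycle of bus $j$ we would have $I_j\ge(g/2)^{11/12}$. This contradicts the last bound. So there are finitely many cycles, and $g$ is bounded by Step 7.

After $T$ and after the last cycle, $d=0$ and $w=e$. Put $\hat Y=Y/g=(\lambda^T\mathcal L\lambda)^{1/2}$, so that $|F|+\delta\le C\hat Y$. From (A.17), (A.4) and (A.3),

$$\dot{\hat Y}\le\frac{-c\hat Y+C\nu+Cg^{-1/2}|e|}g,\qquad\frac d{dt}|e|\le\frac{-c|e|+C\nu+C\hat Y}g,$$

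$$\dot\nu\le-c\nu+C\frac{\hat Y+|e|}g.$$

Choose $k_1>0$ small, then $k_2>0$ small relative to $k_1$, and then $g^*$ large. The function $R=\hat Y+k_1|e|+k_2\nu$ satisfies $\dot R\le-cR/g$. As $g$ is bounded, $R$ decays exponentially, and so does $|z-z^*|$ by (A.15). ∎

*Proof of Proposition 2:* We combine two legitimate executions, as in the indistinguishability arguments of [20]. Let the two sets be $G_1$ and $G_2$. Choose $\ell_1>\lambda^*>\ell_2$, as close to $\lambda^*$ as desired, such that

$$\sum_{j\in G_1}(J_j')^{-1}(\ell_1)+\sum_{j\in G_2}(J_j')^{-1}(\ell_2)=\sum_{j\in N}p_j^L.$$

For $k=1,2$, choose a demand near $p^L$ whose optimal marginal cost is $\ell_k$, and record a resting solution of the truthful closed loop for that demand.

Now take the true demand $p^L$. Initialize the generators and controller units in $G_k$ as in solution $k$. On channels entering $G_k$, replay the messages of solution $k$. The resulting injections are balanced and close to the optimal ones. By the angle condition in Assumption 1 and the implicit function theorem, they are carried by constant angles near $\theta^*$, with $\omega=0$.

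Each unit sees exactly the measurements and messages of its recorded solution, so the combined trajectory solves the closed loop. Its marginal costs $\ell_1$ and $\ell_2$ differ, and hence it is not optimal. ∎
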